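\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\loss}{\widehat{\mathcal{L}}}
\newcommand{\lzero}{\widehat{\mathcal{L}}_{\rm zero}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Outliers Can Grow Back: A Critical Bit-Width for Straight-Through
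Least Squares after a Random Hadamard Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random Hadamard rotation removes the outliers of any fixed vector in
$\mathbb{R}^d$, so that $b$-bit absmax quantization has relative squared error
$O(4^{-b}\log d)$. The analysis of RoSTE applies this bound to weights trained
with the straight-through estimator (STE), although those weights depend on the
rotation. We determine, up to an additive constant, how many bits make this step
safe for realizable least squares with exactly represented activations and small
step sizes. If $b\ge\frac12\log_2 d+1$, the time-averaged loss obeys the
anticipated bound. For every sufficiently large $b\le\frac12\log_2 d-O(1)$, we
construct a data set of one-hot samples, fixed before the rotation, on which STE
with nearest rounding creates outliers with probability nearly $1/2$. For a
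super-polynomially long time, the trained weights have relative squared error
$\Omega(1/b)$ and the loss is at least $1-o(1)$ times that of the zero predictor.
Without rotation the expected loss is smaller by a factor $\Omega(4^b)$, yet
RoSTE's selection rule picks the rotation. A constant number of bits below the
threshold, the anticipated bound fails by a factor $\Omega(d/\log^2 d)$.
Stochastic rounding with a small enough step size restores it at every bit-width.
The constants in the lower bound are very large, so it is an asymptotic statement.
\end{abstract}

\section{Introduction}

Low-bit quantizers for large language models commonly set their grid spacing
from the largest entry of the vector being quantized. One outlier then coarsens
the grid for all other entries. A popular remedy is to rotate the vector by a
Walsh--Hadamard matrix with random signs \citep{tseng,ashkboos}. For a fixed
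$\w\in\mathbb{R}^d$, this lowers the worst-case bound on the squared error from
order $d\,4^{-b}\|\w\|^2$ to order $(\log d)\,4^{-b}\|\w\|^2$.

RoSTE \citep{wei} brings such rotations into quantization-aware fine-tuning. Its
justification has two parts. Theorem~4.3 of that paper bounds the least squares
loss of the straight-through estimator (STE) by the quantization errors of the
iterates. Proposition~4.4 gives the logarithmic bound for a fixed vector. The two
are then combined by applying the proposition to the trained weights. This last
step needs an argument, because training takes place after the signs are drawn.
Moreover, the rounding errors move the weights, the largest weight sets the grid,
and the grid sets the next rounding errors.

We ask whether the benefit of the rotation survives this feedback. Our setting is
the linear model of \citet{wei}, with noiseless linear labels and no activation
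error. We prove the following.
\begin{itemize}
\item \textbf{Training can undo the rotation.} For all large $b$ and all powers
of two $d\ge C4^b$, there is a data set on which STE grows outliers for half of
all sign vectors. Neither the rotated initial point nor the rotated target has
outliers. The loss rises from a vanishing fraction of the zero predictor's loss
to essentially all of it. This happens at the step size prescribed by \citet{wei}
and at every smaller one (Theorem~\ref{thm:lower}).
\item \textbf{The selection rule misses the failure.} On the same data, RoSTE
prefers the rotation to the identity. Training with the identity has an expected
loss smaller by a factor $\Omega(4^b)$ (Proposition~\ref{prop:compare}).
\item \textbf{The range of bit-widths is tight.} For small step sizes, the
logarithmic bound holds for the time-averaged loss once
$b\ge\frac12\log_2d+1$, or once $4^b$ exceeds a constant times the rank of the
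data plus $\log d$. With stochastic rounding it holds for every $b\ge2$
(Theorem~\ref{thm:upper}). The critical bit-width for nearest rounding is thus
$\frac12\log_2d\pm O(1)$ (Corollary~\ref{cor:threshold}).
\end{itemize}
Without any rotation, $\frac12\log_2 d+O(1)$ bits already give every vector a
small constant relative error. So the bit-width above which the rotation is
always safe is the one above which outliers are no longer fatal. The constants in
our construction are far too large to say anything about 4-bit models. What the
result limits is the general guarantee that can be proved.

\subsection{Related Works}

Analyses of STE with quantized weights usually prescribe the grid.
\citet{li} bound the loss of averaged latent weights, \citet{nagel} explain
oscillations around thresholds, and \citet{ichikawa} derive high-dimensional
limits. The strongest guarantee we know for one trained layer is Theorem~14 of
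\citet{eamaz}. It bounds the average excess loss, from every start, by a sharp
constant times the squared grid spacing. \citet{xu} prove tight floors, again in
terms of fixed spacings, for a method that updates the codes directly. These
results do not control a spacing that is recomputed from the iterates. That
spacing is the subject of both of our theorems.

Incoherence processing was introduced by \citet{chee} and implemented with
Hadamard matrices by \citet{tseng}, building on \citet{ailon}. Their flatness
bounds concern weights that are independent of the rotation. The closest
observation to ours is due to \citet{nazari}. They describe a loop between
rounding errors and scales when a recurrent state is requantized after each
token, and note that it can outweigh the benefit of a rotation. Their setting is
inference. We know of no earlier proof that STE regenerates outliers after a
random rotation, or of a bit-width threshold for this effect.

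We use several classical ideas: symmetric functions on the cube with a flat
spectrum, as in the theory of bent functions \citep{rothaus}; smoothing a
nonlinearity by dither \citep{schuchman,zamesdither}; the small-gain argument
\citep{zames}; and stochastic rounding \citep{gupta}.

\section{Preliminary}

\subsection{Absmax Quantization and Rotation}

For $b\ge2$, put $L=2^{b-1}-1$. The symmetric absmax quantizer is
\[
 Q(\mathbf{u})=s(\mathbf{u})\,\big\lfloor \mathbf{u}/s(\mathbf{u})\big\rceil,
 \qquad s(\mathbf{u})=\|\mathbf{u}\|_\infty/L ,
\]
where $\lfloor\cdot\rceil$ rounds each entry to a nearest integer, ties are broken
arbitrarily, and $Q(\mathbf 0)=\mathbf 0$. This is the quantizer in
Proposition~4.4 of \citet{wei}. The activation quantizer $Q_x$ is either the
identity or a quantizer of the same form with its own bit-width.

Throughout, $d$ is a power of two and $\R=\mathbf{H}\,{\rm Diag}(\mathbf r)$. Here
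$\mathbf H$ is the orthogonal Walsh--Hadamard matrix and $\mathbf r$ is uniform on
$\{\pm1\}^d$. For fixed $\w$, Hoeffding's inequality and a union bound show that,
with probability at least $1-\delta/2$,
\begin{equation}\label{eq:fixed}
 \|\R\w\|_\infty^2\le\frac{2\log(4d/\delta)}{d}\|\w\|^2,
 \qquad
 \|Q(\R\w)-\R\w\|^2\le\frac{\log(4d/\delta)}{2L^2}\|\w\|^2 .
\end{equation}

\subsection{Straight-Through Training}

Let $(\x,y)$ be uniform on a finite data set. The loss of latent weights $\w$ and
the loss of the zero predictor are
\[
 \loss_{\R}(\w)=\tfrac12\E\big(\ip{Q_x(\R\x)}{Q(\R\w)}-y\big)^2,
 \qquad \lzero=\tfrac12\E y^2 .
\]
With independent samples $(\x_t,y_t)$ and a fixed rotation, STE performs
\begin{equation}\label{eq:ste}
 \w^{t+1}=\w^t-\eta\big(\ip{Q_x(\R\x_t)}{Q(\R\w^t)}-y_t\big)\R^\top Q_x(\R\x_t).
\end{equation}
Let $\G=\E[Q_x(\R\x)Q_x(\R\x)^\top]$. Write $n$ for its rank, $\lmin$ for its
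least positive eigenvalue, and $\rho=\max_{\x}Q_x(\R\x)^\top\G\, Q_x(\R\x)$.
\citet{wei} analyze \eqref{eq:ste} with $\eta=\lmin/(6\rho)$. RoSTE chooses
between $\R$ and $\I$ by comparing the sum of the squared weight and activation
quantization errors. In its experiments the choice is made once, at $\w^0$.

\section{Proposed Construction}\label{sec:construction}

Index the entries of $\w$ by sets $S$ of $\log_2 d$ Boolean variables, and the
entries of $\R\w$ by points $\omega$ of the cube $\{\pm1\}^{\log_2d}$. Then
$\mathbf H_{\omega,S}=\chi_S(\omega)/\sqrt d$, where
$\chi_S(\omega)=\prod_{i\in S}\omega_i$. Hence $\sqrt d\,\R\w$ is the function on
the cube whose Fourier coefficients are $r_Sw_S$.

\paragraph{Parameters.} Fix the absolute constants
\[
 \varepsilon=e^{-2\pi^2\cdot38^2},\quad \gamma=\varepsilon^2/4,\quad
 J=\lceil\gamma^{-2}\rceil,\quad p=(6720J)^2,\quad A=2^{-p-2},
\]
and the vector $\phi^\circ=(40/\sqrt p)(1,\dots,1)\in\mathbb{R}^p$. Given $b$,
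put $\lambda=A/L$, and let $m$ be the least integer such that
\begin{equation}\label{eq:Lambda}
 \Lambda:=2^{m/2}\ge\varepsilon^{-7/4}L .
\end{equation}
Thus $\Lambda\le\sqrt2\,\varepsilon^{-7/4}L$ and $m=2b+O(1)$. We require
$d\ge2^{m+p+2}$, which holds if $d\ge C4^b$ for a large absolute constant $C$.
Call the first $m+p+2$ variables $g\in\{\pm1\}^m$, $z\in\{\pm1\}^p$ and
$a\in\{\pm1\}^2$. The others are unused.

\paragraph{Weights.} Define a \emph{pedestal} and a \emph{ramp},
\[
 \beta(a)=\frac A4(1+a_1)(1+a_2),\qquad
 \ell(g,z)=\frac18\sum_{i=1}^m g_i+\ip{\phi^\circ}{z}.
\]
The initial point $\w^0$ is the vector of Fourier coefficients of
$\beta+\lambda\ell$. The target $\w^\star$ is that of $u^\star=\beta+\ell$. In
particular, $\|\w^0\|^2\le\|\w^\star\|^2=\Theta(b)$.

\paragraph{Data.} For each set $S$ in Table~\ref{tab:data} there is one sample
$\x=\sqrt{\lambda_S}\,\mathbf 1_S$ with label $y=\ip{\x}{\w^\star}$, where
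$\mathbf 1_S$ is the coordinate vector indexed by $S$. The number of samples is
the rank $n=\Theta(4^b)$. All entries of $\R\x$ have the same magnitude, and $\x$
has one nonzero entry, so $Q_x$ represents both exactly. Therefore
\begin{equation}\label{eq:spectrum}
 \|\G\|=\rho=1/n,\qquad \lmin=\lambda/n,\qquad \lmin/(6\rho)=\lambda/6 .
\end{equation}

\begin{table}[t]
\centering
\caption{The three groups of samples.}\label{tab:data}
\medskip
\begin{tabular}{llcl}
\toprule
Group & Characters $\chi_S$ & $\lambda_S$ & Role\\
\midrule
$\cS_0$ & $g_1,\dots,g_m,\ z_1,\dots,z_p$ & $\lambda$ & grows the ramp slowly\\
$\cS_1$ & $\chi_U(g)$ with $|U|\equiv1\pmod 4$, $|U|\ge5$ & $1$ & focuses rounding errors\\
$\cS_2$ & $a_2\chi_U(g)$ and $a_1a_2\chi_U(g)$, all $U\subseteq[m]$ & $1$ & detects a coarse grid\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Intuition.} On the support of $\w^\star$, half of all sign vectors act
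only as a translation of the cube and a global sign. For them the randomization
has no effect. When the grid spacing is eight times the slope of the ramp in $g$,
the rounding error of the ramp has period four in the Hamming weight of $g$. Its
spectrum is spread over all sets $U$, and its coefficients on $\cS_1$ share one
sign. STE compensates for these coefficients, and the corrections add up at
$g=\pm(1,\dots,1)$. The resulting outliers raise the spacing until this resonance
is lost. As the ramp grows the resonance returns, so the spacing follows the
ramp from about $\lambda$ to about $1$.

The pedestal starts the spacing at resonance. It occupies only a quarter of the
cube, so it cannot cancel the effect. The variables $z$ act as a dither, which
makes the feedback weak enough to control. In the end the grid is too coarse to
represent the pedestal, and the samples in $\cS_2$ register this as loss.

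\section{Theoretical Results}

We use two assumptions. The construction satisfies both.

\begin{assumption}[Exact Activations]\label{as:exact}
$Q_x(\R\x)=\R\x$ for every sample and every sign vector.
\end{assumption}

\begin{assumption}[Interpolation]\label{as:interp}
The data and $\w^0$ do not depend on $\mathbf r$, and some vector $\w$ satisfies
$y=\ip{\x}{\w}$ on all samples. We write $\w^\star$ for the one nearest to $\w^0$.
\end{assumption}

Assumption~\ref{as:exact} covers weight-only quantization, in which case
Assumption~\ref{as:interp} implies the interpolation condition of \citet{wei} for
every orthogonal matrix. If $Q_x$ is not the identity, our example satisfies
their condition for $\I$ and all $\mathbf H\,{\rm Diag}(\mathbf r)$, which are the
matrices RoSTE can select. The target in Section~\ref{sec:construction} is the
nearest interpolator because $\w^\star-\w^0$ lies in the span of the samples.

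\begin{theorem}\label{thm:lower}
There are absolute constants $b_0,C,c>0$ such that the following holds for the
construction of Section~\ref{sec:construction} whenever $b\ge b_0$ and
$d\ge C4^b$. Let $\mathbf r$ belong to the half of all sign vectors for which
\begin{equation}\label{eq:signs}
 r_\emptyset\, r_{\{a_1\}}\,r_{\{a_2\}}\,r_{\{a_1,a_2\}}=1,
\end{equation}
and let $0<\eta\le\lmin/(6\rho)$. With probability at least
$1-\exp(-\eta^{-1/2})$ over the samples, all iterates of \eqref{eq:ste} with
$b/(\eta\lmin)\le t\le\exp(\eta^{-1/2})$ satisfy
\begin{align}
 \|\R\w^t\|_\infty^2&\ge\frac{c\,4^b}{b\,d}\,\|\w^t\|^2,\label{eq:low1}\\
 \|Q(\R\w^t)-\R\w^t\|^2&\ge\frac cb\,\|\w^t\|^2,\label{eq:low2}\\
 \loss_\R(\w^t)&\ge(1-Cb2^{-b})\,\lzero\ \ge\ \frac cb\,\|\G\|\,\|\w^\star\|^2 .
 \label{eq:low3}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $n=O(L^2)$ and
$\eta\le\lambda\le1/L$, the time window begins before $\eta^{-5}$. It therefore
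contains all but a vanishing fraction of the first $\exp(\eta^{-1/2})$ steps.

Compare \eqref{eq:low2} with \eqref{eq:fixed}. For a fixed vector the relative
error decays exponentially in $b$, while for trained weights it can be as large
as order $1/b$. When $4^b=\Theta(d)$, \eqref{eq:low1} says that one rotated
coordinate holds an $\Omega(1/\log d)$ fraction of the squared norm. This
contradicts neither Theorem~4.3 nor Proposition~4.4 of \citet{wei}. It shows that
the second cannot be substituted into the first.

The data set itself is easy. The damage comes from combining rotation with
training.

\begin{proposition}\label{prop:compare}
For the same data, $b$, $d$ and $\eta$, and for every sign vector:
\begin{itemize}
\item[(i)] $\loss_\R(\w^0)\le Cb2^{-b}\lzero$ and
$\loss_\R(\w^\star)\le Cb^24^{-b}\lzero$.
\item[(ii)] If \eqref{eq:ste} is run with $\I$ in place of $\R$, then
$\E\,\loss_\I(\w^t)\le C4^{-b}\lzero$ for all $t\ge b/(\eta\lmin)$.
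\item[(iii)] At $\w^0$, the selection rule of RoSTE strictly prefers $\R$ to $\I$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:compare}.

\paragraph{When the Rotation Survives Training.} We now consider arbitrary data.
Let $\Sigma=\E[\x\x^\top]$, let $\Sigma^+$ be its pseudo-inverse, and put
\[
 M=\big\|\E[(\x^\top\Sigma^+\x)\,\x\x^\top]\big\|,\qquad
 V_0=(\w^0-\w^\star)^\top\Sigma^+(\w^0-\w^\star),\qquad
 \nu=\min\Big\{\frac d2,\ n+8\log\frac{2d}\delta\Big\}.
\]
By \emph{stochastic rounding} we mean unbiased rounding to the two adjacent
points of the same absmax grid, with fresh randomness at each use.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:exact} and~\ref{as:interp} hold and let $\delta\in(0,1)$.
With probability at least $1-\delta$ over $\mathbf r$, the following hold for all
$T\ge1$.
\begin{itemize}
\item[(i)] With nearest rounding, if $L^2\ge\nu$ and $\eta M\le1/2$, then
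\begin{equation}\label{eq:upper}
 \frac1T\sum_{t<T}\E\,\loss_\R(\w^t)\le
 \|\G\|\Big(\frac{\log(4d/\delta)}{L^2}\|\w^\star\|^2+\frac{V_0}{\eta T}\Big).
\end{equation}
\item[(ii)] With stochastic rounding and any $b\ge2$, put $\kappa=1+\nu/L^2$. If
$\eta M\kappa\le1$, then \eqref{eq:upper} holds with $\kappa V_0/2$ in place
of $V_0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The right side of \eqref{eq:upper} does
not refer to the trajectory. The two theorems together locate the threshold.

\begin{corollary}\label{cor:threshold}
Consider nearest rounding, $\delta=1/4$, $d\ge16$, and problems satisfying
Assumptions~\ref{as:exact} and~\ref{as:interp} with $\eta M\le1/2$. If
$b\ge\frac12\log_2d+1$, then on every such problem \eqref{eq:upper} holds for all
$T$ with probability at least $3/4$. If $b_0\le b\le\frac12\log_2(d/C)$, then on
some such problem, for some $T$ and with probability at least $1/2$, the left
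side of \eqref{eq:upper} is $\Omega(4^b/(b\log d))$ times the right side. For the
largest such $b$, this factor is $\Omega(d/\log^2d)$.
\end{corollary}

\begin{proof}
In the first case $L\ge\sqrt d-1\ge\sqrt{d/2}$. In the second, use the
construction, for which $M=1$, with $\eta=\lambda/6$ and
$T=\lfloor\exp(\eta^{-1/2})\rfloor$. By \eqref{eq:low3}, the left side is
$\Omega(\|\G\|\|\w^\star\|^2/b)$ under \eqref{eq:signs}. Since
$V_0=O(bn/\lambda)$ is polynomial in $1/\eta$, we have $V_0/(\eta T)\le L^{-2}$
for large $b_0$. So the right side is $O(\|\G\|\|\w^\star\|^24^{-b}\log d)$.
\end{proof}

\begin{remark}
The example has rank $n=\Theta(4^b)$ in every dimension $d\ge C4^b$. So the
dependence on the rank in the condition $L^2\ge n+8\log(2d/\delta)$ is also tight
up to a constant factor, as long as $n/\log n$ is much larger than $\log d$.
\end{remark}

\begin{remark}
With per-channel scales, two output channels remove the restriction
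\eqref{eq:signs}. Give both channels the same inputs. In the second, negate the
entry $\{a_1,a_2\}$ of $\w^0$ and $\w^\star$, which is equivalent to negating
$r_{\{a_1,a_2\}}$. For every sign vector, Theorem~\ref{thm:lower} then applies to
one of the two channels.
\end{remark}

\section{Conclusion}

For realizable least squares with exact activations and small steps, the
logarithmic guarantee of a random Hadamard rotation survives straight-through
training above $\frac12\log_2d+O(1)$ bits. A constant number of bits lower,
almost the whole gain can be lost. The cause is the bias of nearest rounding
acting through a scale that is recomputed from the weights.

The lower bound is a worst-case result with enormous constants. It uses plain
SGD, one unclipped symmetric scale per channel, a rotation that stays fixed
during training, and a Gram matrix whose positive eigenvalues differ by a factor
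$\Theta(2^b)$. It also relies on the structure of a single Hadamard transform
with random signs. Whether outliers can return after a Haar rotation, or when
the channels are first permuted at random, remains open.

\begin{thebibliography}{99}
\bibitem[Ailon \& Chazelle(2009)]{ailon}
Ailon, N. and Chazelle, B. The fast Johnson--Lindenstrauss transform and
approximate nearest neighbors. \emph{SIAM J. Comput.}, 39(1):302--322, 2009.

\bibitem[Ashkboos et al.(2024)]{ashkboos}
Ashkboos, S., Mohtashami, A., Croci, M.~L., et al. QuaRot: Outlier-free 4-bit
inference in rotated LLMs. arXiv:2404.00456, 2024.

\bibitem[Chee et al.(2023)]{chee}
Chee, J., Cai, Y., Kuleshov, V., and De~Sa, C. QuIP: 2-bit quantization of large
language models with guarantees. In \emph{NeurIPS}, 2023.

\bibitem[Eamaz(2026)]{eamaz}
Eamaz, A. What does straight-through SGD converge to? Rounded activations and
quantized weights. arXiv:2612.41547, 2026.

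\bibitem[Gupta et al.(2015)]{gupta}
Gupta, S., Agrawal, A., Gopalakrishnan, K., and Narayanan, P. Deep learning with
limited numerical precision. In \emph{ICML}, 2015.

\bibitem[Ichikawa et al.(2025)]{ichikawa}
Ichikawa, Y., Kashiwamura, S., and Sakata, A. High-dimensional learning dynamics
of quantized models with straight-through estimator. arXiv:2510.10693, 2025.

\bibitem[Li et al.(2017)]{li}
Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. Training
quantized nets: A deeper understanding. In \emph{NeurIPS}, 2017.

\bibitem[Nagel et al.(2022)]{nagel}
Nagel, M., Fournarakis, M., Bondarenko, Y., and Blankevoort, T. Overcoming
oscillations in quantization-aware training. In \emph{ICML}, 2022.

\bibitem[Nazari et al.(2026)]{nazari}
Nazari, P., Tumma, N., Rus, D., and Rusch, T.~K. Quantizing recurrent language
models is easier than you think. arXiv:2611.01864, 2026.

\bibitem[Pinelis(1994)]{pinelis}
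Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem[Rothaus(1976)]{rothaus}
Rothaus, O.~S. On ``bent'' functions. \emph{J. Combin. Theory Ser. A},
20(3):300--305, 1976.

\bibitem[Schuchman(1964)]{schuchman}
Schuchman, L. Dither signals and their effect on quantization noise.
\emph{IEEE Trans. Commun. Technol.}, 12(4):162--165, 1964.

\bibitem[Tropp(2011)]{tropp}
Tropp, J.~A. Improved analysis of the subsampled randomized Hadamard transform.
\emph{Adv. Adapt. Data Anal.}, 3:115--126, 2011.

\bibitem[Tseng et al.(2024)]{tseng}
Tseng, A., Chee, J., Sun, Q., Kuleshov, V., and De~Sa, C. QuIP\#: Even better LLM
quantization with Hadamard incoherence and lattice codebooks. arXiv:2402.04396,
2024.

\bibitem[Wei et al.(2025)]{wei}
Wei, Q., Yau, C.-Y., Wai, H.-T., Zhao, Y., Kang, D., Park, Y., and Hong, M.
RoSTE: An efficient quantization-aware supervised fine-tuning approach for large
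language models. In \emph{ICML}, 2025. arXiv:2502.09003.

\bibitem[Xu et al.(2026)]{xu}
Xu, S.-A., Li, H., Ma, J., and Cui, Y. Beyond shadow weights: Quantization-aware
training as quantized-endpoint descent. arXiv:2609.21834, 2026.

\bibitem[Zames(1966)]{zames}
Zames, G. On the input-output stability of time-varying nonlinear feedback
systems, Part I. \emph{IEEE Trans. Automat. Control}, 11(2):228--238, 1966.

\bibitem[Zames \& Shneydor(1976)]{zamesdither}
Zames, G. and Shneydor, N.~A. Dither in nonlinear systems.
\emph{IEEE Trans. Automat. Control}, 21(5):660--667, 1976.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All implied constants are absolute. They may involve $\varepsilon$, $p$ and $A$,
and $b$ is taken large relative to them. For a function $f$ on the cube,
$\|f\|_2^2$ is the \emph{average} of $f^2$, and $\hat f(S)$ is the average of
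$f\chi_S$. We write $\E_z$ for the average over $z$. Put
$g_+=(1,\dots,1)\in\{\pm1\}^m$, and let $D(g)$ equal $1$ at $g_+$, $-1$ at $-g_+$,
and $0$ elsewhere.

\subsection{Removing the Signs}

Define a point $\omega^0$ of the cube by $\omega^0_i=r_\emptyset r_{\{i\}}$, and put
\[
 u^t(\omega)=r_\emptyset\sqrt d\,(\R\w^t)_{\omega\omega^0},
\]
where $\omega\omega^0$ is the entrywise product. Then
$\hat u^t(S)=r_\emptyset\chi_S(\omega^0)r_S\,w^t_S$. The sign in front of $w^t_S$
is $1$ when $|S|\le1$. By \eqref{eq:signs}, it is also $1$ when $S=\{a_1,a_2\}$.
These sets contain the supports of $\w^0$ and $\w^\star$.

The quantizer commutes with permutations and nonzero scalar multiples, up to the
choice of ties. Put $q^t=Q(u^t)$. Then $u^0=\beta+\lambda\ell$, and when the sample
indexed by $S$ is drawn, \eqref{eq:ste} becomes
\begin{equation}\label{eq:cube}
 u^{t+1}=u^t-\eta\lambda_S\big(\hat q^t(S)-\hat u^\star(S)\big)\chi_S .
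\end{equation}
The iterates depend only on $(g,z,a)$. Write $s_t=\|u^t\|_\infty/L$ and
\[
 e^t=q^t-u^t=s_t\,\psi(u^t/s_t),\qquad \psi(y)=\lfloor y\rceil-y .
\]
The quantities in the theorem are
\begin{equation}\label{eq:dictionary}
\begin{gathered}
 \|\w^t\|=\|u^t\|_2,\qquad d\,\|\R\w^t\|_\infty^2=L^2s_t^2,\qquad
 \|Q(\R\w^t)-\R\w^t\|=\|e^t\|_2,\\
 \loss_\R(\w^t)=\frac1{2n}\sum_{S\in\cS_0\cup\cS_1\cup\cS_2}
 \lambda_S\big(\hat q^t(S)-\hat u^\star(S)\big)^2 .
\end{gathered}
\end{equation}

Let $P_i$ be the orthogonal projection onto the characters in $\cS_i$. Put
$h=\eta/n$ and $\Gamma=\lambda P_0+P_1+P_2$. Then \eqref{eq:cube} reads
\[
 u^{t+1}=u^t-h\Gamma(u^t+e^t-u^\star)+\xi^t ,
\]
where $\xi^t$ is a martingale difference. Define
$\tau_t=1-(1-\lambda)(1-h\lambda)^t$, which increases from $\lambda$ to $1$.
Starting from zero, define
\begin{align*}
 v_0^{t+1}&=(1-h\lambda)v_0^t-h\lambda P_0e^t,\\
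 v_i^{t+1}&=(1-h)v_i^t-hP_ie^t\qquad(i=1,2),\\
 N^{t+1}&=(I-h\Gamma)N^t+\xi^t .
\end{align*}
By linearity,
\begin{equation}\label{eq:decomp}
 u^t=\beta+\tau_t\ell+v_0^t+v_1^t+v_2^t+N^t .
\end{equation}
The outliers will appear in $v_1^t$, which is an odd function of $g$ alone. We
will also use the identity
\begin{equation}\label{eq:tau}
 \tau_{t+1}-\lambda=(1-h)(\tau_t-\lambda)+h(1-\lambda)\tau_t .
\end{equation}

\subsection{Dither and Resonance}

The first lemma says that averaging over $z$ turns the rounding error into a
small sinusoid. It must tolerate perturbations of the dither, because the dither
is itself being trained.

\begin{lemma}\label{lem:dither}
Let $\phi\in\mathbb{R}^p$ satisfy $\|\phi-\phi^\circ\|\le2$ and
$\|\phi\|_\infty\le1/10$. Then $\alpha=\prod_j\cos(2\pi\phi_j)$ lies in
$[\varepsilon^{3/2},\varepsilon]$, and for all $y\in\mathbb{R}$,
\[
 \Big|\E_z\psi\big(y+\ip\phi z\big)+\frac\alpha\pi\sin(2\pi y)\Big|\le\varepsilon^2 .
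\]
In particular, $|\E_z\psi(y+\ip\phi z)|\le\varepsilon$.
\end{lemma}

\begin{proof}
We have $38\le\|\phi\|\le42$. Also $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, and
$\cos x\ge e^{-0.6x^2}$ for $|x|\le\pi/5$. As $1.2\cdot42^2\le1.5\cdot38^2$, the
bounds on $\alpha$ follow.

Put $\alpha_k=\prod_j\cos(2\pi k\phi_j)$. At most $(168J)^2$ entries of $\phi$
exceed $1/(4J)$ in magnitude. On those entries, $\phi^\circ$ has norm at most
$168J\cdot40/\sqrt p=1$. So the other entries of $\phi$ have norm at least
$40-1-2=37$. Using only these entries, we obtain
\[
 |\alpha_k|\le e^{-2\pi^2k^2\cdot37^2}\le\varepsilon^{3k^2/4}\qquad(2\le k\le J).
\]

Let $Y$ be uniform on $[0,\gamma]$ and put $\psi_\pm(y)=\E\psi(y\pm Y)$. Since
rounding is monotone, $\psi_--\gamma/2\le\psi\le\psi_++\gamma/2$, however ties
are broken. The functions $\psi_\pm$ are continuous, and their Fourier series
converge absolutely because $|\E e^{2\pi ikY}|\le1/(\pi k\gamma)$. Hence
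\[
 \E_z\psi_\pm\big(y+\ip\phi z\big)
 =\sum_{k\ge1}\frac{(-1)^k\alpha_k}{\pi k}\,\E\sin\big(2\pi k(y\pm Y)\big).
\]
The first term is within $\gamma$ of $-(\alpha/\pi)\sin(2\pi y)$. The terms with
$2\le k\le J$ contribute at most $\varepsilon^3$. Those with $k>J$ contribute at
most $1/(\pi^2\gamma J)\le\gamma/2$. The total error is at most
$2\gamma+\varepsilon^3\le\varepsilon^2$.
\end{proof}

The second lemma says that $P_1$ focuses a resonant sinusoid onto two points.

\begin{lemma}\label{lem:resonance}
Uniformly for $\theta\in[0,\pi/2]$,
\[
 \Big\|P_1\sin\Big(\theta\sum_jg_j\Big)
 -\frac\Lambda4\cos^m\Big(\frac\pi4-\theta\Big)D\Big\|_\infty
 =O\Big(\frac\Lambda{\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
Expand $e^{i\theta\sum_jg_j}=\prod_j(\cos\theta+ig_j\sin\theta)$. For
$|U|\equiv1\pmod4$, the coefficient of $\chi_U$ in the imaginary part is
$\cos^{m-|U|}\theta\,\sin^{|U|}\theta$. The sum of these terms over all such $U$ is
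\[
 \frac14\sum_{k=0}^3i^{-k}\prod_j(\cos\theta+i^kg_j\sin\theta).
\]
Removing the singletons changes it by at most $m$. The products with $k=1,3$
have modulus $1$. Put $\theta'=\pi/4-\theta$. If $g$ has $l$ negative entries,
the product with $k=0$ equals $\Lambda\cos^{m-l}\theta'\sin^l\theta'$. For
$l\ge1$, its modulus is at most
$\Lambda\cos^{m-1}\theta'\,|\sin\theta'|\le\Lambda/\sqrt m$, because
$|\theta'|\le\pi/4$. The term $k=2$ is minus the term $k=0$ evaluated at $-g$.
\end{proof}

\subsection{The Spacing Follows the Ramp}

Put $X_t=v_1^t(g_+)-L(\tau_t-\lambda)$. This is the amount by which the outlier
exceeds the height that resonance requires. Write $\bar e^t=\E_ze^t$.

\begin{lemma}\label{lem:lock}
Suppose that $\|N^k\|_2\le\tau_k/m$ for all $k\le t$. Then:
\begin{itemize}
\item[(a)] $-L\tau_t/m\le X_t\le L\tau_tm^{-1/3}$, and
$|v_1^t(g)|\le L(\tau_t-\lambda)$ for $g\ne\pm g_+$;
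\item[(b)] $|s_t/\tau_t-1|\le2m^{-1/3}$;
\item[(c)] $\|\bar e^t\|_\infty\le\varepsilon s_t$, and
$|\hat e^t(\{z_j\})|\le\varepsilon s_t$ for every $j$;
\item[(d)] $\|v_i^t\|_2\le\tau_t$ for $i=0,1,2$, and $\|e^t\|_2^2\ge s_t^2/20$.
\end{itemize}
\end{lemma}

\begin{proof}
Claim (a) holds at time $0$. Assume (a) at time $t$, and (b) and (c) at all
earlier times. We prove (b)--(d) at time $t$ and (a) at time $t+1$. Abbreviate
$\tau=\tau_t$ and $s=s_t$.

\medskip\noindent\emph{Step 1: size of the corrections.}
Each $v_i^t$ is a combination of the functions $-P_ie^k$, $k<t$, with nonnegative
weights whose sum is at most $1$. For these $k$, we have $s_k\le1.1\tau$ and
$\|e^k\|_\infty\le s_k/2$. This gives $\|v_i^t\|_2\le0.55\tau$, the first part
of (d).

Next, $\E_zP_ie^k=P_i\bar e^k$ for each $i$, and $P_2e^k$ is the part of
$\bar e^k$ that is odd in $a_2$. So (c) at earlier times gives
\begin{equation}\label{eq:small}
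 \|\E_zv_i^t\|_2\le1.1\varepsilon\tau\quad(i=0,1,2),\qquad
 \|v_2^t\|_\infty\le1.1\varepsilon\tau,\qquad
 |\hat v_0^t(\{z_j\})|\le1.1\varepsilon\tau .
\end{equation}

\medskip\noindent\emph{Step 2: the spacing.}
A function spanned by $k$ characters satisfies $\|f\|_\infty\le\sqrt k\|f\|_2$.
Hence $\|N^t\|_\infty\le\sqrt n\,\tau/m=O(L\tau/m)$ and
\[
 \|\tau\ell+v_0^t+v_2^t\|_\infty=O(m\tau)=O(L\tau/m).
\]
The pedestal depends only on $a$ and takes the values $0$ and $A$, while $v_1^t$
is an odd function of $g$. So $\|\beta+v_1^t\|_\infty=A+\|v_1^t\|_\infty$. By (a),
$\|v_1^t\|_\infty=v_1^t(g_+)+O(L\tau/m)$. As $A=L\lambda$, \eqref{eq:decomp} yields
\begin{equation}\label{eq:scale}
 \frac s\tau=1+\frac{X_t}{L\tau}+O\Big(\frac1m\Big).
\end{equation}
Together with (a), this proves (b).

\medskip\noindent\emph{Step 3: the averaged error.}
The only characters of $u^t$ that involve $z$ are $z_1,\dots,z_p$. So we can write
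\[
 \frac{u^t}s=y(g,a)+\ip\phi z,\qquad
 y=\frac\beta s+\frac\tau{8s}\sum_jg_j+y',\qquad
 y'=\frac{\E_z(v_0^t+v_1^t+v_2^t+N^t)}s .
\]
Step~1, (b) and the hypothesis on $N^t$ give
\[
 \|y'\|_2\le4\varepsilon,\qquad \|\phi-\phi^\circ\|\le0.55+o(1)\le1,\qquad
 \|\phi\|_\infty\le\frac{40}{\sqrt p}+1.1\varepsilon+o(1)\le\frac1{10}.
\]
Lemma~\ref{lem:dither} applies to $\phi$ and gives
$\|\bar e^t\|_\infty\le\varepsilon s$. It also applies to $\phi$ with its $j$th
entry set to zero. Conditioning on $(g,a,z_j)$ therefore gives
$|\hat e^t(\{z_j\})|\le\varepsilon s$. This proves (c).

Let $\alpha=\prod_j\cos(2\pi\phi_j)$. Since $\psi(x)^2\ge\sin^2(\pi x)/\pi^2$,
\[
 \E_z(e^t)^2\ge s^2\,\frac{1-\alpha\cos(2\pi y)}{2\pi^2}\ge\frac{s^2}{20},
\]
which completes (d). Finally, put $\theta=\pi\tau/(4s)$. Lemma~\ref{lem:dither}
and the Lipschitz property of the sine give
\begin{equation}\label{eq:sine}
 \Big\|\bar e^t+\frac{s\alpha}\pi\sin\Big(\frac{2\pi\beta}s+\theta\sum_jg_j\Big)\Big\|_2
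 \le s\big(\varepsilon^2+2\alpha\|y'\|_2\big)\le9\varepsilon^2s .
\end{equation}

\medskip\noindent\emph{Step 4: the force on $v_1$.}
The projection $P_1$ averages over $(z,a)$ and annihilates even functions of $g$.
Therefore
\[
 P_1\sin\Big(\frac{2\pi\beta}s+\theta\sum_jg_j\Big)
 =\zeta\,P_1\sin\Big(\theta\sum_jg_j\Big),\qquad
 \zeta=\frac{3+\cos(2\pi A/s)}4\in\Big[\frac12,1\Big].
\]
Moreover $\|P_1f\|_\infty\le\Lambda\|f\|_2$ for every $f$, because
$|\cS_1|\le2^m$. Define
\[
 f_t=\frac{s\alpha\zeta\Lambda}{4\pi}\cos^m\Big(\frac\pi4-\theta\Big),
 \qquad\text{so that}\qquad 0\le f_t=O(L\tau).
\]
By \eqref{eq:sine}, Lemma~\ref{lem:resonance} and
$\Lambda\le\sqrt2\,\varepsilon^{-7/4}L$,
\begin{equation}\label{eq:force}
 \|-P_1e^t-f_tD\|_\infty\le9\varepsilon^2s\Lambda+O\Big(\frac{s\Lambda}{\sqrt m}\Big)
 \le\big(15\varepsilon^{1/4}+o(1)\big)L\tau\le\frac{L\tau}4 .
\end{equation}

\medskip\noindent\emph{Step 5: the barriers.}
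For $g\ne\pm g_+$, claim (a), \eqref{eq:force} and \eqref{eq:tau} give
\[
 |v_1^{t+1}(g)|\le(1-h)L(\tau-\lambda)+hL\tau/4\le L(\tau_{t+1}-\lambda).
\]
At $g_+$, \eqref{eq:force} and \eqref{eq:tau} give
\[
 X_{t+1}=(1-h)X_t+hF_t,\qquad |F_t-f_t+(1-\lambda)L\tau|\le L\tau/4 .
\]
In particular, $h|F_t|=O(L\tau/n)=o(L\tau/m)$. There are three cases.

If $X_t\le0$, then $s/\tau=1+O(1/m)$ by (a) and \eqref{eq:scale}. So
$\cos^m(\pi/4-\theta)=1-o(1)$. From $\alpha\ge\varepsilon^{3/2}$ and
\eqref{eq:Lambda},
\[
 f_t\ge(1-o(1))\frac{\varepsilon^{-1/4}}{8\pi}L\tau\ge2L\tau .
\]
Thus $F_t\ge0$, and $X_t\le X_{t+1}\le hF_t=o(L\tau/m)$.

If $X_t\ge\frac12L\tau m^{-1/3}$, then $s/\tau\ge1+\frac14m^{-1/3}$. So
$\cos^m(\pi/4-\theta)\le e^{-\Omega(m^{1/3})}$ and $f_t=o(L\tau)$. Thus $F_t\le0$,
and $0\le X_{t+1}\le X_t$.

In the remaining case, $-h|F_t|\le X_{t+1}\le\frac12L\tau m^{-1/3}+h|F_t|$.

Since $\tau_{t+1}\ge\tau$, claim (a) holds at time $t+1$ in all three cases.
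\end{proof}

\subsection{The Sampling Noise}

We use the Bernstein form of Theorem~3.4 of \citet{pinelis}. Let $Z$ be a finite
sum of martingale differences in a Hilbert space. Suppose that, almost surely,
each difference has norm at most $B$, and their conditional second moments sum
to at most $W$. Then
\begin{equation}\label{eq:pinelis}
 \Pr(\|Z\|\ge x)\le2\exp\Big(-\frac{x^2}{2(W+Bx/3)}\Big).
\end{equation}

\begin{lemma}\label{lem:noise}
With probability at least $1-\exp(-\eta^{-1/2})$, we have $\|N^t\|_2\le\tau_t/m$
for all $t\le\exp(\eta^{-1/2})$.
\end{lemma}

\begin{proof}
Let $T^*\ge1$ be the first time at which the inequality fails. Fix $t\ge1$ and put
\[
 Z=\sum_{k<t}\mathbf 1\{k<T^*\}\,(I-h\Gamma)^{t-1-k}\xi^k .
\]
This is a sum of martingale differences, and $Z=N^t$ on the event $T^*=t$. For
$k<\min\{t,T^*\}$, Lemma~\ref{lem:lock} and \eqref{eq:decomp} give
\[
 \|(P_1+P_2)(q^k-u^\star)\|_2=O(\tau_t),\qquad \|P_0(q^k-u^\star)\|_2=O(\sqrt m).
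\]
By \eqref{eq:cube} and $\lambda\le\tau_t$, we may take
$B=O(\eta\tau_t+\eta\lambda\sqrt m)=O(\eta\sqrt m\,\tau_t)$. Each sample has
probability $1/n$, and centering does not increase a second moment. So the
conditional second moments sum to at most
\[
 \frac{\eta^2}n\sum_{j<t}\Big[(1-h)^{2j}O(\tau_t^2)+(1-h\lambda)^{2j}O(\lambda^2m)\Big].
\]
Now $\eta^2/n=\eta h$, $\sum_j(1-h)^j\le1/h$, and
\[
 \sum_{j<t}(1-h\lambda)^j=\frac{1-(1-h\lambda)^t}{h\lambda}\le\frac{\tau_t}{h\lambda}.
\]
Hence we may take $W=O(\eta\tau_t^2+\eta m\lambda\tau_t)=O(\eta m\tau_t^2)$.
Applying \eqref{eq:pinelis} with $x=\tau_t/m$ gives
\[
 \Pr(T^*=t)\le2\exp\big(-\Omega(\eta^{-1}m^{-3})\big)\le\exp(-2\eta^{-1/2}).
\]
The last step uses that $\eta^{-1/2}\ge\sqrt L$ is exponential in $m$. A union
bound over $t$ finishes the proof.
\end{proof}

\subsection{Completing the Proof}

Work on the event of Lemma~\ref{lem:noise}, and let $t$ lie in the window of the
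theorem. Since $\eta\lmin=h\lambda$, we have $\tau_t\ge1-e^{-b}$. By
Lemma~\ref{lem:lock} and \eqref{eq:decomp},
\[
 s_t\ge\tfrac12,\qquad \|e^t\|_2^2\ge\tfrac1{80},\qquad \|u^t\|_2^2=O(m)=O(b).
\]
With \eqref{eq:dictionary}, this proves \eqref{eq:low1} and \eqref{eq:low2}.

For the loss, let $\bar q(g,a_1,a_2)=\E_zq^t$. It takes values in the lattice
$2^{-p}s_t\mathbb{Z}$, whose spacing is at least $2^{-p-1}=2A$. Every point of
this lattice is at distance at least $A$ from $A$. On the half of the cube where
$a_1=1$, it follows that
\[
 |P_2(q^t-u^\star)|=\tfrac12\big|\bar q(g,1,1)-\bar q(g,1,-1)-A\big|\ge A/2 .
\]
Therefore
\[
 \loss_\R(\w^t)\ge\frac{\|P_2(q^t-u^\star)\|_2^2}{2n}\ge\frac{A^2}{16n}.
\]
The target has no coefficient in $\cS_1$, and two coefficients equal to $A/4$ in
$\cS_2$. So
\begin{equation}\label{eq:zero}
 \lzero=\frac1{2n}\Big(\frac{A^2}8+\lambda\|\ell\|_2^2\Big)
 =\big(1+O(b2^{-b})\big)\frac{A^2}{16n}.
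\end{equation}
Since $\|\G\|=1/n$ and $\|\w^\star\|^2=\Theta(b)$, this proves \eqref{eq:low3}.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

By \eqref{eq:zero}, $\lzero=\Theta(1/n)$. For every $\w$ and every sign vector,
$\sqrt d\,\|\R\w\|_\infty\le\|\w\|_1$. Hence
\begin{equation}\label{eq:l1}
 \|Q(\R\w)-\R\w\|\le\frac{\|\w\|_1}{2L}.
\end{equation}
Also $\|\w^\star\|_1=O(m)$ and $\|\w^0\|_1=A+O(\lambda m)\le2A$.

\medskip\noindent(i) By \eqref{eq:spectrum} and \eqref{eq:l1},
$\loss_\R(\w^\star)=O(m^2/(nL^2))$. The vector $\w^0-\w^\star$ is supported on
$\cS_0$ and has squared norm $O(m)$. So
$\loss_\R(\w^0)=O((\lambda m+\lambda^2)/n)$.

\medskip\noindent(ii) Put $\Delta=\w^t-\w^\star$ and $\mathbf e=Q(\w^t)-\w^t$.
Drawing the sample $S$ replaces $\Delta_S$ by the convex combination
$(1-\eta\lambda_S)\Delta_S+\eta\lambda_S(-e_S)$. We have
$\|\w^\star\|_\infty=1/8$. By induction, $\|\Delta\|_\infty\le1/8$ and
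$\|\mathbf e\|_\infty\le1/(8L)$ at all times.

Entries outside the support of $\w^\star$ stay zero and have no rounding error.
The two entries of the support that lie in $\cS_2$ start with $\Delta_S=0$, so
they keep $|\Delta_S|\le1/(8L)$. For $S\in\cS_0$, convexity of the square gives
$\E\Delta_S^2\le(1-h\lambda)^t+L^{-2}$. For $t\ge b/(h\lambda)$, we conclude that
\[
 n\,\E\,\loss_\I(\w^t)=O\big(L^{-2}+\lambda m(e^{-b}+L^{-2})\big)=O(4^{-b}).
\]

\medskip\noindent(iii) The activation error is zero for both choices. With $\R$,
the squared weight error is at most $\lambda^2$ by \eqref{eq:l1}. With $\I$, the
spacing is $A/(4L)=\lambda/4$, and $m$ entries of $\w^0$ equal $\lambda/8$. So
the squared weight error is at least $m\lambda^2/64>\lambda^2$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Assumption~\ref{as:exact}, $\G=\R\Sigma\R^\top$. Let $\Pi$ be the orthogonal
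projection onto its range. Lemma~3.3 of \citet{tropp} states that, for a fixed
$d\times n$ matrix $\mathbf V$ with orthonormal columns, all rows of
$\R\mathbf V$ have norm at most $\sqrt{n/d}+\sqrt{8\log(2d/\delta)/d}$ with
probability at least $1-\delta/2$. Apply it to a basis of the range of $\Sigma$,
and use $\Pi_{ii}\le1$ and \eqref{eq:fixed}. With probability at least $1-\delta$,
\[
 d\max_i\Pi_{ii}\le2\nu,\qquad
 B:=\frac{d\,\|\R\w^\star\|_\infty^2}{2L^2}\le\frac{\log(4d/\delta)}{L^2}\|\w^\star\|^2 .
\]
Fix such a rotation, and put
\[
 \Delta_t=\R(\w^t-\w^\star),\qquad \mathbf e_t=Q(\R\w^t)-\R\w^t,\qquad
 \mathbf f_t=\Delta_t+\Pi\mathbf e_t,\qquad V_t=\Delta_t^\top\G^+\Delta_t .
\]
Then $\loss_\R(\w^t)\le\frac12\|\G\|\|\mathbf f_t\|^2$, and
$\Delta_{t+1}=\Delta_t-\eta\,\R\x_t\ip{\R\x_t}{\mathbf f_t}$. The vector
$\Delta_0$ lies in the range of $\G$ by the choice of $\w^\star$, and hence so
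does every $\Delta_t$. Averaging over the sample $\x_t$ gives
\begin{equation}\label{eq:drift}
 \E_{\x_t}V_{t+1}\le V_t-2\eta\ip{\Delta_t}{\mathbf f_t}+\eta^2M\|\mathbf f_t\|^2 .
\end{equation}
Since $\Delta_t=\Pi\Delta_t$, we have
$d\|\Delta_t\|_\infty^2\le2\nu\|\Delta_t\|^2$. The spacing therefore satisfies
\begin{equation}\label{eq:gain}
 \frac d4\,s(\R\w^t)^2
 \le\frac d{2L^2}\big(\|\R\w^\star\|_\infty^2+\|\Delta_t\|_\infty^2\big)
 \le B+\frac\nu{L^2}\|\Delta_t\|^2 .
\end{equation}

\medskip\noindent(i) The left side of \eqref{eq:gain} bounds $\|\mathbf e_t\|^2$.
Since $\nu\le L^2$,
\[
 2\ip{\Delta_t}{\mathbf f_t}
 =\|\Delta_t\|^2+\|\mathbf f_t\|^2-\|\Pi\mathbf e_t\|^2\ge\|\mathbf f_t\|^2-B .
\]
With $\eta M\le1/2$, \eqref{eq:drift} gives
$\E V_{t+1}\le\E V_t-\frac\eta2\E\|\mathbf f_t\|^2+\eta B$. Summing over $t<T$
yields
\[
 \frac1T\sum_{t<T}\frac12\E\|\mathbf f_t\|^2\le B+\frac{V_0}{\eta T},
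\]
which proves \eqref{eq:upper}.

\medskip\noindent(ii) Given $\w^t$, the error $\mathbf e_t$ has mean zero, and its
expected squared norm is at most the left side of \eqref{eq:gain}. Hence
\[
 \E\ip{\Delta_t}{\mathbf f_t}=\E\|\Delta_t\|^2,\qquad
 \E\|\mathbf f_t\|^2\le\kappa\,\E\|\Delta_t\|^2+B .
\]
With $\eta M\le1/\kappa$, \eqref{eq:drift} gives
$\E V_{t+1}\le\E V_t-\frac\eta\kappa\big(\E\|\mathbf f_t\|^2-2B\big)$. Summing
over $t<T$ yields
\[
 \frac1T\sum_{t<T}\frac12\E\|\mathbf f_t\|^2\le B+\frac{\kappa V_0}{2\eta T},
\]
as claimed.\hfill$\square$

\end{document}
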